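# Protecting Several Witnesses at Once: A Factor of Two and Its Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Witness Protection Program of Silva and Evans bounds an average causal effect using one witness at a time. We impose its constraints on several witnesses simultaneously, with binary treatment and outcome, and with witnesses independent of the confounder. Suppose that changing one witness moves the observed outcome probability in each treatment arm by no more than the permitted direct effect. Then a linear program of size polynomial in the contingency table gives a valid interval at most twice as wide as the sharp one. This factor is optimal, even when all variables are binary. No polynomial-size linear program improves on it if its constraints do not depend on the marginal distribution of the witnesses. Assuming the Unique Games Conjecture, it is NP-hard to distinguish sharp width near 1 from sharp width at most about 1/2. A weaker lower bound holds when the witnesses are exactly independent of the outcome given the treatment: two categorical witnesses make the sharp bound NP-hard to approximate within a small constant.

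## 1. Contribution

We determine how much of the information in several witnesses can be extracted efficiently. The target is the average causal effect (ACE) of a binary $X$ on a binary $Y$,
$$P(Y=1\mid do(X=1))-P(Y=1\mid do(X=0)).$$

The Witness Protection Program (WPP) of Silva and Evans (2014) looks for covariates that are nearly independent of $Y$ given $X$ and an adjustment set. It treats each such *witness* as an imperfect instrument and computes one interval per witness and adjustment set. The intervals are then merged or ranked. A natural improvement is to use all witnesses together.

The possible gain is large: pooling can reduce a width near 1 to a width near 0 (Proposition 1). We take the witnesses to be independent of the confounder and assume a weak dependence condition, defined in Section 3. We then prove the following.

* Each interventional probability has sharp bounds computable by a polynomial-size linear program. Subtracting them gives an ACE interval at most twice as wide as the sharp interval, and at most $1/2$ wider (Theorem 2).
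* Neither constant can be improved by a polynomial-size linear program whose constraints are independent of the witness distribution (Theorem 4).
* Under the Unique Games Conjecture, improving either constant is NP-hard (Theorem 5).
* Under exact conditional independence, two categorical witnesses make approximation within some constant NP-hard, without the conjecture. One categorical witness is tractable (Theorem 6).

Throughout, "polynomial" refers to the size of the *full* contingency table. The hard instances are all compatible with the model, and even with the absence of confounding.

Section 2 gives background. Section 3 defines the pooled model and presents the algorithm. Section 4 contains the matching lower bounds, and Section 5 treats exact independence. All proofs are in Appendix A.

## 2. Background: Witnesses, Instruments and the Cost of Sharp Bounds

Rule 1 of Entner et al. (2013) calls for a variable $W$ and a set $\mathbf Z$ such that (i) $W\not\perp Y\mid\mathbf Z$ and (ii) $W\perp Y\mid\mathbf Z\cup\{X\}$. Under faithfulness, adjusting for $\mathbf Z$ then identifies the ACE.

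WPP replaces faithfulness by bounded violations involving a latent variable $U$. Its parameter $\epsilon_w$ limits the direct effect of $W$ on $Y$ at each value of $U$. The parameters $\epsilon_x,\epsilon_y$ limit the effects of $U$ on $X$ and $Y$, and $\underline\beta,\bar\beta$ limit the dependence between $W$ and $U$. Bounds are computed by the polytope method of Balke and Pearl (1997), Dawid (2003) and Ramsahai (2012).

Pooling is easy in neighbouring models. Several valid instruments form a single categorical instrument. For binary $X$ and $Y$, Richardson and Robins (2014) give closed-form sharp bounds in that case, and the two interventional probabilities are variation independent. Song et al. (2024) and Kolesár et al. (2026) obtain programs that grow linearly with the number of instrument levels. Diegert et al. (2026) obtain tractable programs for imperfect instruments by restricting the distribution of each potential outcome separately. WPP differs in imposing its restrictions at every value of $U$.

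Earlier lower bounds concern other sources of difficulty. Boushehrian et al. (2026) show that sharp analytical instrumental variable bounds need exponentially many terms as the outcome gains levels. This does not prevent efficient numerical solution. Penn et al. (2025) establish NP-hardness in an additive model with a vector of effects and budgets on invalid instruments. Qi and Xiong (2026) show, in a different model, that separately sharp bounds can fail to combine. We know of no earlier result that determines the best efficient approximation ratio for an interval based on imperfect instruments.

## 3. Methodology: Pooling the Witnesses

Let $\mathbf W=(W_1,\dots,W_k)$ be discrete. Its $N$ joint values are called *cells*. Distance between cells is Hamming distance, and cells at distance 1 are *adjacent*. The data consist of $\pi_w=P(\mathbf W=w)$ and the *table*
$$d_w=P(X=1\mid w),\qquad p_w=P(Y=1\mid X=1,w),\qquad q_w=P(Y=0\mid X=0,w).$$
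Defining $q_w$ through $Y=0$ makes the two arms symmetric. If $d_w\in\{0,1\}$, the unobserved entry is supplied as part of the table.

We assume $U\perp\mathbf W$, which is the case $\underline\beta=\bar\beta=1$ of WPP. Values of $U$ are called *states*. Define the random variables
$$\delta_w=P(X=1\mid w,U),\quad f_w=P(Y=1\mid X=1,w,U),\quad g_w=P(Y=0\mid X=0,w,U).$$
They reproduce the table when
$$E\delta_w=d_w,\qquad E[(f_w-p_w)\delta_w]=0,\qquad E[(g_w-q_w)(1-\delta_w)]=0.\tag{1}$$
Writing $\epsilon$ for $\epsilon_w$, we require in every state that
$$|f_w-f_{w'}|\le\epsilon,\qquad |g_w-g_{w'}|\le\epsilon\qquad\text{for adjacent }w,w',\tag{2}$$
$$|\delta_w-d_w|\le\epsilon_x,\qquad |f_w-p_w|\le\epsilon_y,\qquad |g_w-q_w|\le\epsilon_y.\tag{3}$$
These are the WPP assumptions for each witness, with the other witnesses as its adjustment set and a common $U$.

A model satisfying (1)–(3) is *feasible*. Its ACE is $\sum_w\pi_w\theta_w$, where
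$$\theta_w=E[f_w+g_w]-1.$$
The *sharp interval* is the set of ACEs of feasible models.

**Proposition 1.** *Let $k=2^r-1$ with $r\ge2$, and let $\epsilon_x=\epsilon_y=1$. There is a distribution with $k$ binary witnesses, each satisfying Rule 1 given the others, whose sharp pooled interval has width at most $2\epsilon$. The intersection of the WPP intervals over all choices of one witness and an adjustment set has width at least $1-2/(k+1)$.*

### 3.1 A Note on Weak Dependence

Silva and Evans allow condition (ii) of Rule 1 to hold approximately, without fixing a tolerance. We call a table *weakly dependent* if
$$|p_w-p_{w'}|\le\epsilon,\qquad |q_w-q_{w'}|\le\epsilon\qquad\text{for adjacent }w,w'.$$
This holds precisely when the unconfounded model $(\delta,f,g)=(d,p,q)$ is feasible. The sharp interval then contains the back-door value. Exact independence, $\mathbf W\perp Y\mid X$, is the special case of constant $p$ and $q$.

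### 3.2 Bounding One Arm at a Time

Enumerating the vertices of (2)–(3) takes time exponential in $N$. For a single arm this can be avoided, because the marginal distributions of the $f_w$ can be joined by their quantiles. The same use of level sets underlies exact algorithms for ordered labelling problems (Ishikawa, 2003).

**Theorem 2.** *For a weakly dependent table and any $\epsilon,\epsilon_x,\epsilon_y$, the set of feasible vectors $(Ef_w)_w$ is the projection of an explicit linear program of size polynomial in $N$. The same holds for $(Eg_w)_w$. Optimizing the ACE over the product of these two sets gives an interval containing the sharp interval. If the sharp width is $\Delta$, this interval has width at most $\min\{2\Delta,1\}\le\Delta+1/2$.*

## 4. The Factor of Two Cannot Be Improved

Theorem 2 lets each arm choose its own treatment mechanism $\delta$. We show that requiring a common mechanism encodes the search for a large bipartite induced subgraph.

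Each vertex $i$ receives two mean-zero random signals, $s_i$ in the treated arm and $s_i'$ in the control arm. Tight instances of (2) carry these signals through the table. The bound $\epsilon_x$ ensures that an arm can raise the ACE substantially only if its signal is often nonzero. Where two signals meet, the common $\delta$ restricts their signs. As a result, the vertices at which both signals are nonzero must induce a bipartite graph.

For a graph $\Gamma$ and a probability vector $\pi$ on its vertices, let $\operatorname{ind}(\Gamma,\pi)$ be the largest weight of an independent set.

**Lemma 3.** *Fix an integer $D\ge3$, and put $\epsilon=2/(2D+3)$, $\epsilon_x=1/2$, $\epsilon_y=1$. There are constants $\theta^0,\theta^1$ with $\theta^1-\theta^0\ge1-3\epsilon$ for which the following holds. From a graph $\Gamma$ on $n\ge2$ vertices, one can construct in polynomial time a weakly dependent table with binary witnesses and $0<d_w<1$, and cells $v_1,\dots,v_n$, such that:*

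*(a) If $V_0$ induces a bipartite subgraph, some feasible model has $\theta_{v_i}=\theta^1$ for $i\in V_0$ and $\theta_{v_i}=\theta^0$ otherwise.*

*(b) For every feasible model and every probability vector $\pi$ on the vertices,*
$$-1\le\sum_i\pi_i\theta_{v_i}\le-\tfrac12+\operatorname{ind}(\Gamma,\pi)+5\epsilon.$$

### 4.1 Linear Programs

When $\underline\beta=\bar\beta=1$, WPP derives its constraints from the table, and $\pi$ enters only the objective. Accordingly, an *outer program* for a table is a polyhedron whose projection contains all feasible vectors $(\theta_w)_w$. For each $\pi$ it returns the range of $\sum_w\pi_w\theta_w$. Its *size* is its number of inequalities. Auxiliary variables and equations are free, and the coefficients may depend on the table in any way.

**Theorem 4.** *For every $\gamma\in(0,1/4)$ there is $\epsilon\in(0,\gamma)$ such that the following holds with $\epsilon_x=1/2$ and $\epsilon_y=1$. For every $c$ there is a weakly dependent table with binary witnesses and $N$ cells on which every outer program of size at most $N^c$ returns, for some $\pi$, an interval of width at least $1-\gamma$, although the sharp width is at most $1/2+\gamma$.*

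Theorem 4 needs no complexity assumption. It shows in particular that variation independence of the two arms can fail by as much as Theorem 2 permits.

### 4.2 General Algorithms

**Theorem 5.** *Assume the Unique Games Conjecture. For every $\gamma\in(0,1/4)$ there is $\epsilon\in(0,\gamma)$ such that, with $\epsilon_x=1/2$ and $\epsilon_y=1$, it is NP-hard to distinguish sharp width at least $1-\gamma$ from sharp width at most $1/2+\gamma$. This holds for weakly dependent tables with binary witnesses, with $\pi_w>0$ and $0<d_w<1$ in every cell.*

The conjecture is due to Khot (2002), and a proof has been announced by OpenAI (2026). Bounds that make no assumptions have width 1. It is therefore hard to tell whether the assumptions exclude almost nothing or about half of the possible effects.

## 5. Exact Independence

The tables of Lemma 3 use the full tolerance $\epsilon$ between some adjacent cells, and some of their probabilities are at or near 0 and 1. Hardness persists without these features.

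**Theorem 6.** *With one categorical witness, sharp bounds can be computed in polynomial time for any table and any $\epsilon,\epsilon_x,\epsilon_y$. With two categorical witnesses, there is $\gamma_0>0$ such that approximating the sharp upper bound within $\gamma_0$ is NP-hard. This holds for $\epsilon=1/5$ and $\epsilon_x=\epsilon_y=1$, on distributions in which each witness satisfies Rule 1 exactly given the other, and*
$$p_w=3/10,\qquad q_w=1/5,\qquad 1/3\le d_w\le3/4,\qquad \pi_w>0\qquad\text{for all }w.$$

The constant $\gamma_0$ is small, and we have not optimized it.

## 6. Conclusion

For weakly dependent tables and witnesses independent of the confounder, bounding the arms separately loses at most a factor of two in width. No polynomial-size outer program has a better worst-case constant. Under the Unique Games Conjecture, neither does any polynomial-time algorithm, unless P = NP.

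Two questions remain. Under exact independence, we have only placed the hardness threshold in $(1,2]$. Also, Theorem 2 does not cover $\underline\beta<1<\bar\beta$, although the lower bounds apply to any method that accepts all WPP parameter values.

## Appendix A. Proofs

We repeatedly use a *vertex reduction*. In each state, $(\delta,f,g)$ lies in a product of three polytopes. Equations (1) and the ACE are affine in each factor separately. We may therefore split each state by writing the three factors, independently, as mixtures of vertices. In particular, $U$ may be taken finite, with all states of positive probability.

**Proof of Proposition 1.** Let $\mathbf W$ be uniform, and let $X$ indicate that $\mathbf W$ belongs to the Hamming code of length $k$. Then $P(X=1)=1/(k+1)$. Take $p,q$ constant with $p+q\ne1$, so that Rule 1 holds.

Each cell has a neighbour with the opposite value of $X$. By (1), $Ef_w=p$ on the code and $Eg_w=q$ off it. By (2), $|\theta_w-(p+q-1)|\le\epsilon$ everywhere.

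Now fix one witness and an adjustment set $\mathbf Z$. In stratum $z$, let $m(z)$ be the larger of the two treatment probabilities. Then $Em(\mathbf Z)\le2/(k+1)$. Take $U$ uniform on $(0,1)$, and assign treatment when $U$ is below the treatment probability. Set $g=q$. Set $f=p$ if $U\le m(z)$ and $f=\lambda$ otherwise, for any $\lambda\in[0,1]$.

This model has no direct effect, and its ACE is $p+q-1+(\lambda-p)(1-Em(\mathbf Z))$. Hence every WPP interval contains $p+q-1+(1-\frac2{k+1})[-p,1-p]$. ∎

**Proof of Theorem 2.** Let $[l_w,u_w]=[p_w-\epsilon_y,p_w+\epsilon_y]\cap[0,1]$. At a vertex of the polytope for $f$, every cell is connected by tight instances of (2) to a cell lying at one of its endpoints. Otherwise its component could be shifted in both directions. Distances are at most $k$, so all coordinates lie in
$$\Lambda=\{l_w+j\epsilon,\ u_w+j\epsilon:\ w\text{ a cell},\ j\in\mathbb Z,\ |j|\le k\}.$$
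This set has at most $2N(2k+1)$ elements.

For $\lambda\in\Lambda\cap[l_w,u_w]$, introduce variables $m_{w\lambda}\ge0$ and $t_{w\lambda}$, subject to
$$\sum_\lambda m_{w\lambda}=1,\qquad \sum_\lambda t_{w\lambda}=d_w,\qquad \sum_\lambda\lambda t_{w\lambda}=p_wd_w,$$
$$\max(0,d_w-\epsilon_x)\,m_{w\lambda}\le t_{w\lambda}\le\min(1,d_w+\epsilon_x)\,m_{w\lambda},$$
$$\sum_{\lambda\le\tau}m_{w\lambda}\le\sum_{\lambda\le\tau+\epsilon}m_{w'\lambda}\qquad(\tau\in\Lambda,\ w,w'\text{ adjacent}).\tag{4}$$
After the vertex reduction, a feasible model gives the solution $m_{w\lambda}=P(f_w=\lambda)$, $t_{w\lambda}=E[\delta_w1(f_w=\lambda)]$.

Conversely, given a solution, take $U$ uniform and let $f_w$ be the $U$-quantile of $m_{w\cdot}$. Inequality (4) gives $f_{w'}\le f_w+\epsilon$. Put $\delta_w=t_{w\lambda}/m_{w\lambda}$ when $f_w=\lambda$, and put $g=q$. By weak dependence this model is feasible, and $Ef_w=\sum_\lambda\lambda m_{w\lambda}$. The argument for $g$ is symmetric.

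Let $\Delta_f,\Delta_g$ be the widths of the ranges of $\sum\pi_wEf_w$ and $\sum\pi_wEg_w$. The whole first range is attained with $g=q$, so $\Delta\ge\Delta_f$. Likewise $\Delta\ge\Delta_g$. The computed width $\Delta_f+\Delta_g$ is thus at most $2\Delta$. Finally, (1) confines $Ef_w$ and $Eg_w$ to intervals of lengths $1-d_w$ and $d_w$, so $\Delta_f+\Delta_g\le1$. ∎

### Encoding a Graph in a Binary Table

**Proof of Lemma 3.** Put $R=1/\epsilon=D+3/2$ and $J=2D+1$. We work with $F=Rf$ and $G=Rg$, which must be 1-Lipschitz functions from cells to $[0,R]$. Write $s^\pm=\max(\pm s,0)$. Steps 1–4 allow $d_w\in\{0,1\}$, and Step 5 removes these values.

*Step 1: the anchors.* Give vertex $i$ a codeword $c_i\in\{0,1\}^\ell$ by repeating each of its $\lceil\log_2n\rceil$ binary digits $2D+4$ times. Codewords have even parity and are more than $2R$ apart.

A cell is a tuple $(a,b,z,t)$, where $a,b\in\{0,1\}^\ell$, $z\in\{0,1\}^2$, and $t$ is a subset of $I_1\cup I_2\cup\{e_0,\dots,e_4\}$. Here $I_1=\{1,\dots,D\}$, $I_2=\{D+1,\dots,2D\}$, and $t$ is identified with its indicator vector. Thus $N=n^{O(D)}$.

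Let $s_i,s_i'\in[-1/2,1/2]$ be parameters. The *$F$-anchors* of vertex $i$ are listed below. The index $j$ ranges over $i$ and its neighbours, and $\operatorname{par}(b)\in\{0,1\}$ is parity.

| Type | Cell | $F$ | $d$ |
|---|---|---|---|
| row | $(c_i,b,10,\emptyset)$, all $b$ | $1+\operatorname{par}(b)+s_i$ | $1$ |
| ramp | $(c_i,c_i,10,\{1,\dots,h\})$, $1\le h\le D$ | $1+h+s_i$ | $1$ |
| cap | $(c_i,c_i,10,I_1\cup\{e_0\})$ | $R$ | $1$ |
| gain cell $v_i$ | $(c_i,c_i,10,I_1\cup I_2)$ | $1+s_i+2Ds_i^+$ | $1/2+1/J$ |
| bottom | $(c_i,c_j,00,\emptyset)$ | $s_i^+$ | $1/2$ |
| top | $(c_i,c_j,11,\emptyset)$ | $2-s_i^-$ | $1/2$ |
| ground | $(c_i,c_j,11,\{e_1,e_2\})$ | $0$ | $1$ |

Row and ramp cells together form the *wire* of $i$. The *level* of a wire cell is its value at $s_i=0$.

The $G$-anchors are the mirror image. Exchange $a$ with $b$, $10$ with $01$, $I_1$ with $I_2$, and $\{e_1,e_2\}$ with $\{e_3,e_4\}$. Replace $s_i$ by $s_i'$ and $d$ by $1-d$. In addition, **when $j\ne i$, exchange $00$ with $11$** in the last three lines. Call the mirrored gain cell $v_i'$.

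The only cells that are anchors of both kinds are bottoms and tops, and both prescriptions give them $d=1/2$. At $(c_i,c_i)$, bottom meets bottom and top meets top. At $(c_i,c_j)$ for an edge $ij$, each bottom meets a top.

We check that the $F$-anchor values are 1-Lipschitz. The check for $G$ is identical. All values lie in $[0,R]$, so only pairs at distance less than $R$ matter. Such a pair belongs to one vertex, and we write $s$ for its parameter.

* The levels of two wire cells differ by at most their distance.
* A wire cell of level $\lambda$ is at distance at least $\lambda$ from a bottom or top. The differences in value are $\lambda-s^-$ and $|\lambda-2+s^+|$, both at most $\lambda$. Its distance from a ground is at least $\lambda+2$.
* Bottoms, tops and grounds have values in $[0,2]$ and mutual distances at least 2.
* The cap is at distance at least $D+2-\lambda$ from a wire cell of level $\lambda$, and $0\le R-\lambda-s\le D+2-\lambda$.
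* The gain cell is at distance at least $D$ from the ramp, and $|2Ds^+-h|\le D$. It is at distance $D+1$ from the cap, and its value is at least $1/2$.

All remaining pairs are at distance at least $D+2>R$.

*Step 2: the other cells.* Following McShane (1934), define
$$\underline F_w=\max_u\{F_u-\operatorname{dist}(u,w)\},\qquad \overline F_w=\min_u\{F_u+\operatorname{dist}(u,w)\},$$
where $u$ ranges over $F$-anchors. Step 1 gives $\underline F\le\overline F$. Set
$$F_w=\max\{\underline F_w,\ \min(3/2,\overline F_w)\}.$$
This is a 1-Lipschitz extension with values in $[0,R]$. Extend $G$ likewise. Let $Rp$ and $Rq$ be the values of $F$ and $G$ when all parameters vanish, which we call the *baseline*. The table is then weakly dependent.

If $w$ is not an $F$-anchor, there are three cases.

* If $w$ is adjacent to a ground, then $F_w=1$.
* Otherwise, if $w$ is adjacent to a bottom of vertex $i$, then $F_w=1+s_i^+$.
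* Otherwise $F_w=\max(3/2,\underline F_w)$. Only ramp, cap and gain cells within distance $R$ can affect this maximum.

In each case, $F_w$ is a convex nondecreasing function of at most one $s_i$. The same holds for $G_w$ and $s'$ when $w$ is not a $G$-anchor.

It remains to define $d_w$ at cells that are anchors of neither kind. If $F_w$ is constant, put $d_w=1$. Otherwise, if $G_w$ is constant, put $d_w=0$.

Suppose both vary. Then $(a,b)$ is within distance $R$ of a unique pair $(c_i,c_j)$. If $i\ne j$, the cell is adjacent to both $(c_i,c_j,00,\emptyset)$ and $(c_i,c_j,11,\emptyset)$, which would make it a row anchor. Hence $i=j$, and the relevant parameters are $s_i$ and $s_i'$. By convexity and monotonicity,
$$\rho=\frac{F_w(0)-F_w(-1/2)}{F_w(1/2)-F_w(0)}\in[0,1].$$
Define $\rho'$ from $G_w$ in the same way. Choose $\delta_+,\delta_-\in[0,1]$ with
$$\delta_+=\rho\delta_-,\qquad 1-\delta_-=\rho'(1-\delta_+).\tag{5}$$
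One solution has $\delta_-=(1-\rho')/(1-\rho\rho')$, or $\delta_\pm=1/2$ if $\rho\rho'=1$. Put $d_w=(\delta_++\delta_-)/2$.

*Step 3: proof of (a).* Let $\sigma_i=\pm1$ on the two sides of $V_0$, and $\sigma_i=0$ elsewhere. Let $U=0$ with probability $\mu=1/(2D)$, and $U=\pm1$ with probability $(1-\mu)/2$ each. Put $s_i=\sigma_iU/2$ and $s_i'=-s_i$. Constraint (2) holds by Step 2. We choose $\delta$ to satisfy (1) and (3).

* Where $d_w\in\{0,1\}$ was assigned directly, take $\delta_w=d_w$. The observed arm is constant or is a wire value, so it has the correct mean.
* Where (5) was used, take $\delta_w=\delta_+,\delta_-,d_w$ according as $s_i$ is positive, negative or zero. Equations (5) give the last two equations of (1).
* At a bottom or top, each of $F$ and $G$ leaves its baseline in at most one state. These states differ, because $s_i'=-s_i$, and $s_j'=s_i$ for adjacent $i,j\in V_0$. Assign $\delta=0$ and $\delta=1$ to the two states $U=\pm1$, so that $\delta=0$ where $F$ deviates and $\delta=1$ where $G$ deviates. Take $\delta=1/2$ when $U=0$.
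* At $v_i$ with $i\notin V_0$, take $\delta=d$. For $i\in V_0$, take $\delta=1/J$ when $s_i=1/2$, and $\delta=1$ otherwise. Treat $v_i'$ symmetrically.

For $v_i$ with $i\in V_0$, we have $E\delta=(1-\mu)/(2J)+(1+\mu)/2=1/2+1/J$ and $|\delta-d|\le1/2$. The deviations of $F_{v_i}$ are $J/2$ and $-1/2$, which cancel after weighting by $\delta$. The only $G$-anchor within distance $R$ of $v_i$ is $v_i'$, so $G_{v_i}=\max(3/2,G_{v_i'}-2)$. This leaves its baseline only when $s_i=-1/2$, where $\delta=1$. Thus (1) holds.

For $i\notin V_0$ we get $E[F_{v_i}+G_{v_i}]=5/2$. For $i\in V_0$ we get
$$E[F_{v_i}+G_{v_i}]=5/2+(1-\mu)(D-1)\ge R-1/2.$$
These two values define $\theta^0$ and $\theta^1$, and $\theta^1-\theta^0\ge1-3\epsilon$.

*Step 4: proof of (b).* Consider any feasible model. At a cell with $d=1$, the mean of $F$ is its baseline. Hence $F=R$ at caps and $F=0$ at grounds in every state.

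If two adjacent wire cells have consecutive levels, their difference is at most 1 and has mean 1. It therefore equals 1 in every state. Such pairs connect the wire. So along the wire of $i$, $F$ equals the level plus a single random variable $s_i$, with $Es_i=0$. The last ramp cell is adjacent to the cap, so $R-1\le D+1+s_i\le R$. That is, $|s_i|\le1/2$. The mirrored argument defines $s_i'$.

At a bottom of $i$ we have $F\ge0$ and $E[F\delta]=0$. The adjacent row cell gives $F\ge s_i$. Thus $s_i>0$ forces $\delta=0$ there. At a top, the ground gives $F\le2$, and $E[(2-F)\delta]=0$. Since also $F\le2+s_i$, the event $s_i<0$ forces $\delta=0$ there. For $G$, the corresponding events force $\delta=1$. Comparing these requirements at the shared cells gives, in every state,
$$s_is_i'\le0\quad\text{for all }i,\qquad s_is_j'\ge0\quad\text{for all edges }ij.$$
Adjacent vertices of $\{i:s_i\ne0,\ s_i'\ne0\}$ therefore have opposite signs of $s$. This set is a union of two independent sets, and so
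$$\sum_i\pi_i\,[P(s_i\ne0)+P(s_i'\ne0)]\le1+2\operatorname{ind}(\Gamma,\pi).\tag{6}$$

Let $A=F_{v_i}-1$. The last ramp cell is at distance $D$ from $v_i$, so $A\ge s_i$. By (3), $\delta_{v_i}\ge1/J$. By (1),
$$EA^+/J\le E[A^+\delta_{v_i}]=E[A^-\delta_{v_i}]\le EA^-.$$
It follows that
$$EA\le2D\,EA^-\le2D\,Es_i^-=D\,E|s_i|\le\tfrac D2P(s_i\ne0).$$
The same bound holds for $G_{v_i'}-1$ in terms of $s_i'$, and $G_{v_i}\le G_{v_i'}+2$. With (6),
$$\sum_i\pi_iE[F_{v_i}+G_{v_i}]\le4+\tfrac D2\bigl(1+2\operatorname{ind}(\Gamma,\pi)\bigr).$$
Since $D\epsilon<1$, this gives the upper bound in (b) with $4\epsilon$ in place of $5\epsilon$. The lower bound holds because $f,g\ge0$.

*Step 5: positivity.* Replace $d_w=0$ by $\tau$ and $d_w=1$ by $1-\tau$, where $0<\tau\le\mu/2$. In Step 3, move $\delta_w$ at these cells by $\tau/\mu$ in the state $U=0$. Both arms are at baseline in that state, so (a) is preserved.

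Step 4 used (3) only at gain cells, whose $d$ is unchanged. Drop (3) elsewhere. By the vertex reduction, the upper bound in this larger model is the value of a linear program in the state probabilities, with $3N+1$ equations. Its matrix entries are bounded rationals with a common denominator depending only on $D$. Its objective coefficients lie in $[-1,1]$, and $\tau$ occurs only on the right-hand side.

By Cramer's rule, at $\tau=0$ there is an optimal dual solution with entries of absolute value $2^{O(N\log N)}$, uniformly in $\pi$. Take $\tau=2^{-KN^2}$ for a sufficiently large constant $K=K(D)$. By weak duality, the value increases by at most $\epsilon$. This proves (b). ∎

**Proof of Theorem 4.** Consider constraints on $x\in\{0,1\}^m$ of the form $x_S\in\{a,\bar a\}$, where $1\le|S|\le r$ and $\bar a$ is the complement of $a$. An instance is a distribution over constraints, and $\operatorname{val}(x)$ is the weight that $x$ satisfies. A *relaxation* consists of a polyhedron containing a point for each $x$, and, for each instance, an affine function equal to $\operatorname{val}(x)$ at those points. We use the following result.

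> For every $\eta>0$ there is $r$ such that no sequence of relaxations of size polynomial in $m$ has value at most $1-\eta$ on all instances with optimum at most $\eta$.

Bazzi et al. (2019, Corollary 3.7 of the arXiv version) prove this gap for any constant number of Sherali–Adams rounds. The constraints they construct, shown in their Figure 1, have the complementary form above. Chan et al. (2016) prove that such a gap transfers to all polynomial-size relaxations of the same constraint satisfaction problem.

Take $\eta=\gamma/10$, and choose $D$ so that $\epsilon\le\gamma/10$. Let $\Gamma_m$ be the conflict graph of Feige et al. (1996). Its vertices are the partial assignments $(S,a)$ with $1\le|S|\le r$, and two are adjacent if they disagree on a variable. The table given by Lemma 3 has $m^{O(1)}$ cells.

For an instance, let $\pi$ place the weight of each constraint on one of its two accepting assignments. An independent set extends to a full assignment, so $\operatorname{ind}(\Gamma_m,\pi)$ is at most the optimum. For each $x$, the set
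$$V(x)=\{(S,a):a=x_S\text{ or }a=\bar x_S\}$$
induces a bipartite graph and has weight $\operatorname{val}(x)$. By Lemma 3(a), any outer program contains a point for $x$ at which
$$\Bigl(\sum_i\pi_i\theta_{v_i}-\theta^0\Bigr)\Big/(\theta^1-\theta^0)=\operatorname{val}(x)$$
for every instance. An outer program is therefore a relaxation of the same size.

Suppose the theorem fails for some $c$, and take the resulting outer programs for all $\Gamma_m$. By the quoted result, one of them has value above $1-\eta$ on an instance with optimum at most $\eta$. Its interval also contains $\theta^0$, by taking $V_0=\emptyset$. Its width is thus at least $(1-\eta)(1-3\epsilon)\ge1-\gamma$. By Lemma 3(b), the sharp width is at most $1/2+\eta+5\epsilon\le1/2+\gamma$. This is a contradiction. ∎

**Proof of Theorem 5.** Bansal and Khot (2009) prove the following under the Unique Games Conjecture. For every $\eta>0$, it is NP-hard to distinguish $n$-vertex graphs having two disjoint independent sets of size at least $(1/2-\eta)n$ from graphs having no independent set of size $\eta n$.

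Take $\eta=\gamma/10$ and $\epsilon\le\gamma/10$, and apply Lemma 3 with $\pi$ uniform on the cells $v_i$. In the first case, (a) gives width at least $(1-2\eta)(1-3\epsilon)\ge1-\gamma/2$. In the second, (b) gives width at most $1/2+3\gamma/5$.

Finally, mix $\pi$ with the uniform distribution on all cells, giving the latter weight $\gamma/10$. Each endpoint moves by at most $\gamma/5$. ∎

### Encoding a Graph under Exact Independence

**Proof of Theorem 6.** *One witness.* All cells are adjacent, so (2) says that $f_w\in[a,a+\epsilon]$ and $g_w\in[b,b+\epsilon]$, where $a=\min f$ and $b=\min g$. By the proof of Theorem 2, polynomially many pairs $(a,b)$ suffice.

Given $(a,b)$, each $(\delta_w,f_w,g_w)$ ranges over a box and may be taken to be one of its corners. Discard pairs for which a box is empty. Use as variables the law of $(a,b)$ and, for each cell, the joint law of $(a,b)$ and its corner. Equations (1) and the ACE are linear in these variables. Any solution defines a model by drawing the corners independently given $(a,b)$.

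*Two witnesses.* Put $\phi=5(1-f)$ and $\psi=5(1-g)$. These are 1-Lipschitz with values in $[0,5]$. Rescale the law of $U$ to total mass 62, and write $|S|$ for the mass of a set of states. Equations (1) become
$$\int\delta_w=62d_w,\qquad \int\phi_w\delta_w=\tfrac72\int\delta_w,\qquad \int\psi_w(1-\delta_w)=4\int(1-\delta_w).\tag{7}$$
Define the *excess* $e_w=E[\phi_w(1-\delta_w)+\psi_w\delta_w]\ge0$. Then
$$\mathrm{ACE}=M-\tfrac15\sum_w\pi_we_w,\qquad M=\sum_w\pi_w\bigl(\tfrac15+\tfrac{d_w}{10}\bigr).$$

Given a graph $H$, let $\Gamma$ be its Cartesian product with a triangle. Thus $(u,a)$ and $(v,b)$ are adjacent if $u=v$ and $a\ne b$, or if $uv$ is an edge and $a=b$.

The first witness indexes rows. Its levels are $B$, $C$, and $T_i,T_i'$ for each vertex $i$ of $\Gamma$. The second indexes columns. It has the same levels and a further level $E_i$ for each $i$. The table is as follows.

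| Cell | $62d$ |
|---|---|
| diagonal cells at $B,\ T_i',\ T_i,\ C$ | $26,\ 29,\ 32,\ 35$ |
| tests $(T_i,T_j')$, for adjacent $i,j$ | $25$ |
| tests $(T_i',B)$ | $24$ |
| $h_i=(T_i,E_i)$ | $44$ |
| $l_i=(T_i',E_i)$ | $24$ |
| all others | $35$ |

Since $d$ depends on both witnesses and $p+q\ne1$, Rule 1 holds for each.

*A colouring gives zero excess on the diagonal.* If $H$ is 3-colourable, so is $\Gamma$. Use a state $B$ of mass 26, three colour states of mass 3 each, and a last state of mass 27. Let $C$ consist of $B$ and all colours. Let $T_i'$ consist of $B$ and the colour of $i$. Let $T_i$ consist of $B$ and the other two colours.

For a row $S$, put $\sigma=|S|-26$. Put $\nu=21$ in rows $T_i'$ and $\nu=19$ in rows $T_i$. The triples below give values on $B$, on the colour states, and on the last state.

| Cell | $\delta$ | $\phi$ | $\psi$ |
|---|---|---|---|
| diagonal at $S$ | $(1,1_S,0)$ | $(\frac72+\frac{5\sigma}{52},1_S,0)$ | $(0,1-1_S,5-\frac\sigma9)$ |
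| test in row $S$ | $(\frac\nu{26},1_S,0)$ | $(\frac72+\frac{5\sigma}{2\nu},1,1)$ | $(1,2-1_S,5)$ |
| $h_i$ | $(1,1,\frac13)$ | $(5,1+1_{T_i},1)$ | $(1,1,4)$ |
| $l_i$ | $(\frac{21}{26},1_{T_i'},0)$ | $(4,1_{T_i},1)$ | $(1,2-1_{T_i'},5)$ |
| all others | $(1,1,0)$ | $(\frac72+\frac{45}{52},1,1)$ | $(1,1,4)$ |

Substitution verifies (7) and zero diagonal excess. We check the Lipschitz constraints state by state.

* On $B$, we have $\psi\in[0,1]$. Also $\phi\in[7/2,9/2]$ except at the cells $h_i$, all of whose neighbours have $\phi\ge4$.
* On a colour state, all values lie in $\{0,1,2\}$. The value $\phi=2$ occurs only at $h_i$ for a colour in $T_i$, and then its neighbours have $\phi=1$.
* On a colour state, $\psi=2$ occurs only at tests and cells $l_i$, for colours outside the row's set. The value $\psi=0$ occurs only on the diagonal. The diagonal neighbours of a test or of $l_i$ have sets contained in the row's set, so they have $\psi=1$ for such colours.
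* On the last state, $\phi\in[0,1]$ and $\psi\in[4,5]$.

*Zero excess on the diagonal gives a colouring.* By the vertex reduction, assume $\delta\in\{0,1\}$ and that $\phi,\psi$ are integers. Let each label $B,C,T_i,T_i'$ denote the set where its diagonal cell has $\delta=1$. Zero excess means that this cell has $\psi=0$ on its set and $\phi=0$ off it.

Let $w$ be a test or a cell $l_i$, in row $S$, and let $S_w=\{\delta_w=1\}$. Let $\hat S$ be the union of the sets of its diagonal neighbours. Since $w$ is within distance 2 of the diagonal cell at $C$,
$$\psi_w\le1+1_{\hat S^c}+3\cdot1_{(\hat S\cup C)^c}.$$
Integrating over $S_w^c$ and using (7),
$$3(62-|S_w|)\le(62-|\hat S\cup S_w|)+3(62-|\hat S\cup C|)\le(62-|S|)+81.$$
The two ends are equal for $(|S|,|S_w|)=(29,24)$ and $(32,25)$. Hence $\hat S\cup S_w=S\subseteq C$. In particular,
$$B\subseteq T_i'\subseteq C,\qquad S_{l_i}\subseteq T_i',\qquad T_j'\subseteq T_i\quad\text{for adjacent }i,j.\tag{8}$$

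Similarly, $\phi_{h_i}\le1+1_{T_i}+3\cdot1_{B\cap T_i}$. The integral of this bound over $S_{h_i}$ is at most $44+32+78=154$, which is exactly what (7) requires. So $B\subseteq T_i$, and $\phi_{h_i}$ equals 5 on $B$ and 2 on $T_i\setminus B$.

The adjacent cell $l_i$ therefore has $\phi_{l_i}\ge4\cdot1_B+1_{T_i\setminus B}$. Its treated set omits mass 5 from $T_i'$, so (7) gives
$$84=\int_{S_{l_i}}\phi_{l_i}\ge4\cdot26+|(T_i'\cap T_i)\setminus B|-4\cdot5.$$
Thus $T_i'\cap T_i=B$. By (8), the sets $T_i'\setminus B$ are disjoint for adjacent vertices. Each has mass 3 inside $C\setminus B$, which has mass 9. Consequently, in each state of $C\setminus B$, every vertex $u$ of $H$ has exactly one $a$ such that the state lies in $T'_{(u,a)}$. Adjacent vertices have different values of $a$.

*A constant gap.* Each edge $uv$ of $H$ determines a subtable with 14 rows and 20 columns, namely the table for a single edge. Call a state *bad for $uv$* if it lies in $C\setminus B$ but does not assign unique, distinct colours to $u$ and $v$ in the way just described.

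The laws of integer-valued $(\delta,\phi,\psi)$ that are feasible on this subtable form a fixed polytope. The probability of a bad state and the average of the 14 diagonal excesses are nonnegative linear functions on it. We have shown that the first vanishes whenever the second does. Comparing them at the finitely many vertices gives a constant $\kappa>0$ such that
$$\text{average diagonal excess}\ \ge\ \kappa\,P(\text{bad for }uv).$$

Petrank (1994) proves that, for some $\eta_0>0$, it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\eta_0$ of the edges monochromatic. Let $\pi$ choose a uniform edge and then one of its 14 diagonal cells uniformly.

In the first case, the sharp upper bound is $M$. In the second, every state in $C\setminus B$ is bad for at least a fraction $\eta_0$ of the edges, and $P(C\setminus B)\ge9/62$. The upper bound is then at most $M-\xi$, where $\xi=9\kappa\eta_0/310$.

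Mixing $\pi$ with the uniform distribution on all cells, with weight $\xi/8$, moves the upper bound by at most $\xi/4$. The theorem follows with $\gamma_0=\xi/5$. ∎
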